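# Kramers' law without noise in an excitable system with slowly adapting feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a noise-free active rotator with slow positive feedback and a slow periodic input, which carries it back and forth across a saddle-node on invariant circle bifurcation. Adiabatic elimination and averaging combine into one reduced equation, and we ask whether an exponentially stable cycle of this equation represents stable bursting. We treat feedback proportional to the rotator's nonlinearity near the saddle-node, and cycles with one burst per period, a transversal onset and a sufficiently steep offset. The answer depends on an explicit number $B$, which differs from the Floquet multiplier. If $B>-1$, there is a trapping region near the cycle for every small timescale ratio $\varepsilon$. If $B<-3$, almost every nearby trajectory eventually fails to be back at rest at a fixed, sufficiently short delay after a burst. The waiting time is asymptotically exponential with mean $e^{(\Lambda+o(1))/\varepsilon}$, where $\Lambda$ is an explicit integral along the unstable branch. This applies to the noise-free model of Franović, Yanchuk, Eydam, Bačić and Wolfrum, for every positive gain and suitable periodic inputs. We also construct a smooth example in which, with probability tending to one, the same law governs a permanent switch from bursting to tonic spiking.

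> Random switching between stable states is usually blamed on noise, or on a chaotic fast subsystem that acts like noise. We show that it can occur when the fast subsystem is a single phase and the reduced slow equation is scalar. A burst contains a whole number of spikes, and averaging ignores the rounding this involves. Feedback can amplify the rounding error from one burst to the next. The last spike then occasionally lingers at its threshold for a long time, and these rare delays can overturn a state that the reduced equation declares stable.

## I. INTRODUCTION

Two reductions are available for systems with fast and slow variables. Where the fast subsystem rests at a stable equilibrium, it is eliminated adiabatically [1]. Where it oscillates, it is averaged [2,3]. In either regime alone, an exponentially stable cycle of the reduced equation gives an attracting set of the full system.

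Excitable systems need both reductions. Franović et al. [4] considered
$$\dot\varphi=I_0+\mu-\sin\varphi+\sqrt D\,\xi(t),\qquad \dot\mu=\varepsilon\big(-\mu+\eta(1-\sin\varphi)\big),\tag{1}$$
whose fast subsystem has a saddle-node on invariant circle (SNIC) bifurcation. They merged the two reductions into one equation for $\mu$, found it to be bistable, and observed switching of Eyring–Kramers type for $D>0$. They left the rigorous treatment of transitions between the two regimes as an open problem.

The same combined reduction is used for parabolic bursting [5,6] and for recurrent synchronization in adaptive networks [7]. There the bifurcation is crossed again and again, and a stable reduced cycle is taken to stand for a stable rhythm. Over bounded times, the reduction follows from compactness arguments of the kind developed in [8]. The inference about long times is the subject of this paper.

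With constant input, the reduced solutions of (1) are monotone. To obtain repeated crossings we make the input periodic. We set $D=0$, use the slow time $t$, and study
$$\varepsilon\varphi'=I(t)+\mu+U(\varphi),\qquad \mu'=-\mu+g(\varphi),\qquad g=\eta U+q .\tag{2}$$
Here $\eta>0$, the input $I$ is $L$-periodic, $U$ and $q$ are $2\pi$-periodic, and all three are $C^\infty$. After a phase shift, (1) is the case $U=1-\cos\varphi$, $q=0$, $I=I_0-1$. The term $q\ge0$ is an optional feedback that acts only during spikes.

Section II states the assumptions and results. We introduce a multiplier $B$ at fixed spike number. For $B>-1$ the reduced cycle does yield a trapping region. For $B<-3$ it obeys a Kramers law, although the only randomness is in the initial condition. Both statements hold for all sufficiently small $\varepsilon$. Section III describes the return map, Sec. IV derives the Kramers law, and Sec. V gives examples. The appendices contain the estimates at the bifurcation.

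The mechanism involves canards, trajectories that follow the unstable branch of equilibria. Canard cycles of a forced phase equation occur in exponentially narrow windows of $\varepsilon$ [9]. Canards are also known to organize spike adding [10], to accompany chaos [11,12], and to create thin funnels in basins of attraction [13]. Our concern is the fate of typical trajectories for every small $\varepsilon$. Noise-free metastability has been proved for slow-fast systems whose fast subsystem is itself chaotic [14,15], and the superpersistent transients of [16] also arise from long stays near an unstable set. We know of no earlier Kramers law in which the fast subsystem is a deterministic flow on a circle. From the literature we borrow the use of a stable foliation, as for Lorenz maps [17], and the Lasota–Yorke inequality [18]. See [19] for rare events in interval maps.

## II. SLOW-FAST ANALYSIS OF A BURSTING CYCLE

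### A. Combined dynamics of the slow variable

Write $a=I+\mu$, $f=a+U(\varphi)$ and $\lambda=1+\eta$.

**(H1)** $U(0)=0$, $U''(0)>0$, and $U>0$ on $(0,2\pi)$. For some $\alpha\in(0,\pi)$ we have $\varphi U'(\varphi)>0$ when $0<|\varphi|\le\alpha$. The function $q\ge0$ vanishes near $[-\alpha,\alpha]$.

We call $[-\alpha,0]$ the *rest arc*, $[0,\alpha]$ the *threshold arc*, and $[\alpha,2\pi-\alpha]$ the *active arc*. A spike is a passage through the active arc. Let $u>0$ be the minimum of $U$ on that arc.

For $-\min U(\pm\alpha)<a<0$, the fast equation has a stable equilibrium $\varphi_-(a)$ in the rest arc and an unstable one $\varphi_+(a)$ in the threshold arc. For $a>0$ the phase rotates, and we set
$$\omega(a)=\Big(\oint\frac{d\varphi}{a+U}\Big)^{-1},\qquad \nu(a)=2\pi\eta+\oint\frac{q\,d\varphi}{a+U},\qquad G=\nu\omega .$$
For $a\le0$ we put $\omega=G=0$. As $a\downarrow0$, we have $\omega\asymp a^{1/2}$ and $\omega'\asymp a^{-1/2}$, where $\asymp$ means equality up to bounded positive factors. Elimination and averaging together give
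$$\mu'=-\mu-\eta a+G(a).\tag{3}$$

**(H2)** Equation (3) has an $L$-periodic solution $\mu_*$ such that:

- $a_*=I+\mu_*$ is positive on $(t_0,t_1)$ and negative on $(t_1,t_0+L)$, and $a_*>-\min U(\pm\alpha)$;
- $I'-\mu_*>0$ at $t_0$, and $I'-\mu_*+\max g<0$ at $t_1$;
- its multiplier $A=\exp\big(-\lambda L+\int_{t_0}^{t_1}G'(a_*)\,dt\big)$ is less than one.

With $Z(t)=\exp\big(-\lambda t+\int_{t_0}^tG'(a_*)\big)$, define
$$\ell=\int_{t_0}^{t_1}\omega'(a_*)Z\,dt>0,\qquad B=A-\nu(0)\,\ell\,e^{-\lambda(L-t_1)} .\tag{4}$$
The number $B$ does not depend on the time origin. To interpret it, note that raising $\mu$ by $\Delta$ before the burst adds $\ell\Delta/\varepsilon$ spikes on average, and a spike at the end of the burst adds $\varepsilon\nu(0)$ to $\mu$. Thus $B$ is what remains of $A$ when the number of spikes is held fixed.

### B. Lifetime of the cycle

For $s\in(t_1,t_0+L)$ put
$$\Lambda=\Lambda(s)=\int_{t_1}^{s}U'(\varphi_+(a_*))\,dt,\qquad K=\int_s^{t_0+L}|U'(\varphi_-(a_*))|\,dt .$$
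We call $s$ *admissible* if
$$I'-\mu_*+\max g<0\ \text{ on }[t_1,s],\qquad a_*(s)\ge-u,\qquad K>10\Lambda .$$
Every $s$ sufficiently close to $t_1$ is admissible. Given a small $\delta>0$, we distinguish two cases.

- **Case I:** $a_*(s)>-u$. We put $\hat s=s$.
- **Case II:** $a_*(s)=-u$, so that new equilibria appear in the active arc at time $s$. We put $\hat s=s+\delta$.

Start (2) at time $\hat s-L$ with the phase in the rest arc, and observe it at the times $\hat s+(n-1)L$, $n\ge1$. According to the reduction, the phase is in the rest arc at every observation. Let $N$ be the first $n$ for which this *fails*.

**Theorem 1.** Assume (H1), (H2) and $B>-1$, and let $s$ be admissible and in case I. For all small $\delta$, and then all small $\varepsilon$, there is a nonempty open set of initial data with the following properties: $N=\infty$, $|\mu-\mu_*|\le C\delta$ for all later times, and every burst has the same number of spikes.

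**Theorem 2.** Assume (H1), (H2) and $B<-3$. Let $s$ be admissible and fix a sufficiently small $\delta$. Take any initial phase in the rest arc, and let the initial $\mu$ be uniformly distributed within distance $\delta/2$ of $\mu_*(\hat s)$.

1. For all small $\varepsilon$, $N$ is almost surely finite, and $|\mu-\mu_*|\le C\delta$ up to observation $N-1$.
2. As $\varepsilon\to0$,
$$\varepsilon\log\mathbb EN\to\Lambda,\qquad \mathbb P(N>\zeta\,\mathbb EN)\to e^{-\zeta}\quad(\zeta\ge0).$$
3. In case II, with probability tending to one, the trajectory is *stalled* at observation $N$: its phase is in the active arc and $\varphi'<0$.

**Corollary 3.** Let $U=1-\cos\varphi$ and $q=0$, as in (1). For every $\eta>0$ there are a period $L$ and a nonempty $C^1$-open set of smooth inputs for which (H1), (H2) and $B<-3$ hold.

In model (1) it is the phase that departs from the prediction. In case II the slow variable can depart as well, and for good.

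**Corollary 4.** There is a system (2) to which Theorem 2 applies and whose reduced equation has a second exponentially stable cycle, on which $a>0$ at all times. With probability tending to one, the trajectory stays near this second cycle, spiking without interruption, from observation $N+1$ on.

## III. THE RETURN MAP FOR FINITE TIMESCALE SEPARATION

### A. The course of one period

Fix an admissible $s$ and put $Q=e^{\Lambda/\varepsilon}$. Place the time origin in the silent phase, so close to $t_0$ that $I'-\mu_*>0$ on $[0,t_0]$ and $\int_s^L|U'(\varphi_-)|\,dt>10\Lambda$.

Throughout, $o(1)$ tends to zero when first $\varepsilon\to0$ and then $\delta\to0$, uniformly in the initial data. Positive constants $c,C$ do not depend on $\varepsilon$, and depend on $\delta$ only if this is indicated.

Let $V=[-\alpha-\alpha_0,\alpha_0]$. Here $\alpha_0>0$ is so small that $q=0$ on $V$ and that, near time $s$, every phase in $V$ enters the rest arc within a time $O(\varepsilon)$. We label trajectories by $(x,v)$ and record $(X,\Phi)$, where
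$$x=\mu(0),\quad v=\varphi(\hat s-L)\in V,\qquad X=\mu(L),\quad \Phi=\varphi(\hat s)\in\mathbb R .$$
Appendix A shows that $(x,v)$ are coordinates. A trajectory is *returning* if $\Phi\in V$ modulo $2\pi$. For these, the return map is $P(x,v)=(X,\Phi\bmod2\pi)$. Other trajectories are followed only up to $\hat s$. We take $x$ in the $\delta$-neighbourhood $J^+$ of
$$J=[\mu_*(0)-\delta,\ \mu_*(0)+C_1\delta],$$
with $C_1$ chosen in Lemma 1.

While $\mu$ is close to $\mu_*$, we have $a'\ge c$ from time $0$ until beyond $t_0$, and $a'\le-c$ from before $t_1$ until beyond $\hat s$. Hence $a$ has simple zeros $\hat t_0,\hat t_1$ near $t_0,t_1$. Also $f\ge c$ at $\varphi=\pm\alpha$, and the phase cannot cross $0$ upwards while $a<0$. A period therefore runs as follows.

- The phase leaves the rest arc at a time $t_*\ge\hat t_0$ and begins to rotate.
- It meets $2\pi\mathbb Z$ at a last time $t^*\le\hat t_1$, and then stays in the threshold arc until a time $\sigma$.
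- It either falls back into the rest arc, or begins a *last spike*. It enters the rest arc at a time $\sigma^+\ge\sigma$ and remains there.

For $a\ge c\varepsilon^{2/3}$ a revolution takes time $O(\varepsilon^{2/3})$. So the first revolution is complete within $O(\varepsilon^{2/3})$ of $\hat t_0$, and the last one starts within $O(\varepsilon^{2/3})$ of $\hat t_1$. Moreover,
$$f'=U'f/\varepsilon+a'.\tag{5}$$
Thus, once $f$ vanishes between $\hat t_1$ and $\hat s$, it stays negative up to $\hat s$.

In case II, call the last spike *late* if $\sigma\ge s-C_2\delta$. We choose $C_2$ so that $a\ge-u+\delta$ before that time. Since the flow of (3) preserves order, $C_2$ does not depend on $C_1$. Every other spike lasts a time at most $C_\delta\varepsilon$.

**Lemma 1.** The solution $\bar\mu$ of (3) with $\bar\mu(0)=x$ is unique, and $\bar P(x)=\bar\mu(L)$ is $C^1$ with $\bar P'(\mu_*(0))=A$. As $\varepsilon\to0$, $\mu-\bar\mu\to0$ uniformly on $[0,\sigma]$. For returning trajectories without a late spike, this holds on $[0,L]$. For suitable $C_1$, every returning trajectory with $x\in J$ has $X\in J$, at distance at least $c\delta$ from the endpoints.

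*Proof.* The difference of two reduced solutions solves a linear equation with coefficient $-\lambda+\int_0^1G'(a_\theta)\,d\theta$, where $a_\theta$ interpolates between them. Each $a_\theta$ crosses zero transversally and $|G'|\le Ca^{-1/2}$, so these coefficients are uniformly integrable. This gives uniqueness and differentiability.

Where $a\ge c$, classical averaging applies [3]. Where $a\le-c$, we use the identity $\mu'=-\mu-\eta a+\varepsilon\eta\varphi'+q$, in which $q$ acts only during the last spike. The remaining time intervals are short, and $\mu'$ is bounded on them. Hence, in the absence of a late spike, every limit of $\mu$ solves (3).

A late spike adds to $X$ a nonnegative amount of at most $C_3\delta$, with $C_3$ independent of $C_1$. It suffices to take $C_1(1-A)/2>C_3$. ∎

### B. Sensitivity to the initial condition

Define $R(t)>0$ by $R'=-U'(\varphi)R/\varepsilon$, normalized by $Rf=1$ at a fixed time $t_{\rm m}\in(t_0,t_1)$. Put $w=1/R(\sigma)$, and set $\Lambda(t)=0$ for $t\le t_1$. The next two lemmas are proved in Appendix A.

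**Lemma 2.** Let $\xi=\varepsilon\,\partial_x\varphi$.

(a) For $t^*\le t\le\sigma$ we have $\xi(t)\asymp1/R(t)=e^{(\Lambda(t)+o(1))/\varepsilon}$.

(b) For a returning trajectory, $\xi(\sigma^+)\ge cw$. If there is a late spike, then $X_x\le-c\varepsilon w$. Otherwise
$$X_x=B+o(1)-(1+o(1))\Gamma,\qquad c\varepsilon w\le\Gamma\le C_\delta w .$$

(c) In case II, suppose $s-C\delta\le t''\le\sigma$ and $f(t'')>0$. Then $\tau=\xi/f$ satisfies $\tau'\ge c\tau/f>0$ from $t''$ on, as long as $f>0$ and $t\le\sigma^+$.

**Lemma 3.** Put
$$m(t)=\exp\frac1\varepsilon\Big(\int_{[t^*,\sigma]\cap[0,t]}U'(\varphi)\,dt'+C\,\big|[\sigma,\sigma^+]\cap[0,t]\big|\Big).$$
For $1\le j\le4$ and $t\ge0$, the derivatives of order $j$ of $(\varphi,\mu)(t)$ with respect to $(x,v)$ are at most $\varepsilon^{-C}m(t)^j$. Those that involve $v$ are at most $Q^{j-10-c}$. We always have $m\le Q^{1+o(1)}$, and $m\le\varepsilon^{-C}w$ if there is no late spike.

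### C. Division by spike number

Fix $v=0$. Let $t_3=\hat t_1+\varepsilon^{3/5}$ and $\Psi(x)=\varphi(t_3)$. Appendix B proves the following.

**Lemma 4.**

(a) Each level $2\pi k$ in the range of $\Psi$ is taken at exactly one point $x_k$. The *layer* $\{\Psi\in2\pi k+[0,\alpha]\}$ is an interval starting at $x_k$, of length at most $\exp(-c\varepsilon^{-1/10})$.

Call $[x_k,x_{k+1}]$ the $k$th *cell*, and its part to the right of this layer its *core*.

(b) On the cores, $\sigma\le t_3$ and $|X_x|\le\exp(C\varepsilon^{-2/5})$.

(c) We have $x_{k+1}-x_k=(1+o(1))\varepsilon/\ell$ and $X(x_{k+1})-X(x_k)=(A+o(1))\varepsilon/\ell$.

(d) In case I, $X(x)=X(x_{k+1})+B(x-x_{k+1})+o(\varepsilon)$ on the $k$th core.

*Proof of Theorem 1.* Put $d_k=\ell(X(x_k)-x_k)/\varepsilon$. This sequence changes sign on $J$ and has increments $-(1-A)+o(1)$. Since $B<A$, some $d_{k+1}$ lies in $[-(1-B)+c,-c]$. The affine map in (d) then has a fixed point $x^\circ$ in the $k$th core, at distance at least $c\varepsilon$ from its ends.

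We have $|B|<1$, and the dependence on $v$ is exponentially small by Lemma 3. So for small $c'$, the map $P$ sends $\{|x-x^\circ|<c'\varepsilon\}\times(-\alpha,0)$ into itself. On this set $\Phi\in2\pi(k+1)+(-\alpha,0)$, which fixes the number of spikes. ∎

## IV. METASTABILITY WITHOUT NOISE

From now on $B<-3$. By Lemma 2, $X_x\le-3-c$ for all returning trajectories.

### A. Reduction to an interval map with holes

Let $\kappa=Q^{-3/2}$ and
$$H=\{x:\ \Phi(x,0)\in[\kappa,\,2\pi-\alpha-\kappa]\bmod2\pi\}.$$

**Lemma 5.** There is a map $\Pi(x,v)$ with $\Pi(x,0)=x$ and $\|\Pi-x\|_{C^2}\le CQ^{-3}$ such that $F(x)=\Pi(P(x,0))$ satisfies
$$\Pi\circ P=F\circ\Pi\qquad\text{wherever }\Pi\in J\setminus H .$$
Moreover, $\|F-X(\cdot,0)\|_{C^2}\le Q^{-1+o(1)}$ on $J\setminus H$. Along a *leaf*, meaning a level set of $\Pi$, the values $(\varphi,\mu)(t)$ for $0\le t\le\hat s$ vary by at most $Q^{-2+o(1)}$.

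*Proof.* Let $\chi=\chi_1(x)\chi_2(\Phi)$ be a smooth cutoff supported on returning trajectories with $x\in J^+$. We take $\chi=1$ when $x$ is within $\delta/2$ of $J$ and $\Phi$ is within $\alpha_0/2$ of the rest arc. For a slope field $dx/dv=\varsigma$ on $\mathbb R\times V$, define
$$\mathcal T\varsigma=\chi\,\frac{(\varsigma\circ P)\Phi_v-X_v}{X_x-(\varsigma\circ P)\Phi_x}.$$
Suppose $\|\varsigma\|_{C^3}\le Q^{-3}$. The denominator then has modulus at least $2$. By Lemma 3, the derivatives of order $j\le3$ of the numerator are at most $Q^{j-9-c}$. Those of $\chi$ and of the reciprocal denominator are at most $Q^{2j+o(1)}$. So $\mathcal T$ preserves this ball, and it is a contraction in $C^0$.

The fixed point is $C^2$ with Lipschitz second derivatives. Let $\Pi$ be the projection to $v=0$ along its integral curves. Where $\chi=1$, the fixed point equation says that $P$ maps leaves into leaves. The remaining bounds follow from Lemma 3. ∎

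Thus every trajectory on a leaf through $H$ fails at the observation $\hat s$. Call a leaf *exceptional* in either of two situations:

- it lies outside $H$ and contains a failing trajectory;
- in case II, it lies in $H$ and contains a trajectory that is not stalled.

### B. Size of the holes

**Lemma 6.**

(a) The $k$th cell meets $H$ in one interval $H_k$, which lies in the $k$th layer. The set $H$ and the set of points with a late spike have total length at most $Q^{-1+o(1)}$. The exceptional leaves outside $H$ have total length at most $Q^{-4/3}$.

(b) Fix $\delta$. For each $\gamma>0$ there is $\delta'>0$ such that, for small $\varepsilon$, all cells within $\delta'$ of $\mu_*(0)$ satisfy $Q^{-1-\gamma}\le|H_k|\le Q^{-1+\gamma}$.

(c) If $\delta'$ is small enough, the exceptional part of each of these $H_k$ has length at most $Q^{-1-c_\delta}$.

*Proof.* (a) Suppose $\Phi$ is within $2\kappa$ of an endpoint of the rest arc. Then $|\sigma^+-\hat s|\le C\varepsilon\kappa$, and Lemmas 2(a,b) and 3 give $\Phi_x\ge Q^{1-o(1)}$. So each such level of $\Phi$ is crossed only once, and upwards. We also have $\Phi(x_k)\in2\pi k+(-\alpha,0)$, and points of $H$ have $\sigma>t_3$. This proves the first claim. The last claim follows too, since there are $O(1/\varepsilon)$ cells.

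Points of $H$ and points with a late spike are still in the threshold arc at time $s-C_2\delta$. There $\partial_x\varphi\ge Q^{1-o(1)}$ by Lemma 2(a), which gives the remaining bound.

(b) For the upper bound, repeat the last argument with $\delta'$ in place of $\delta$. In case I, the lower bound follows from $|\Phi_x|\le Q^{1+\gamma/2}$, which is Lemma 3 with $\delta'$ in place of $\delta$.

In case II, let $\varphi_2$ minimize $U$ on the active arc. From time $s+C\delta'$ on we have $a<-u$, so a phase in $2\pi k+[\alpha,\varphi_2]$ stays there until $\hat s$. As $x$ crosses the cell, $\varphi(s+C\delta')$ sweeps this interval. Its derivative is at most $Q^{1+\gamma/2}$ by Lemma 3.

(c) Put $t'=s+\delta/2$. A failing trajectory that is not stalled has $f>0$ up to $\hat s-\delta/4$. Otherwise, by (5), it would be stalled or would have left the threshold arc downwards. It even has $f(t')\ge c\varepsilon$, since (5) drives any smaller value to zero within a time $O(\varepsilon)$. By Lemma 5, the point with $v=0$ on the same leaf has $f(t')\ge c\varepsilon/2$.

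For this point, apply Lemma 2(c) from $t''=s-C\delta'$, where $\tau\ge Q^{1-\gamma}$. Since $\int_s^{t'}f\,dt\le2\pi\varepsilon$, the Cauchy–Schwarz inequality gives $\int_s^{t'}dt/f\ge c\delta^2/\varepsilon$. Therefore
$$\partial_x\varphi(t')=f\tau/\varepsilon\ge c\,Q^{1-\gamma}e^{c\delta^2/\varepsilon}.\tag{6}$$

Now consider $x\mapsto\max_{t\le t'}\varphi(t)$ on $H_k$. The maximum is attained at a single time, at which $\xi\ge0$ by Lemma 2(a,c). So this function is nondecreasing, and it varies by at most $2\pi$. At exceptional points its derivative obeys (6). Choosing $\gamma\ll\delta^2$ proves the claim. ∎

### C. The exponential law

Shrink $J$ by $O(\varepsilon)$ so that its endpoints lie in holes. Each branch of $J\setminus H$ then has length at least $c\varepsilon$, and $F$ maps it into $J$ with $F'\le-3-c$. Let $\tilde N$ be the first $n\ge1$ with $F^{n-1}(\Pi(x,v))\in H$. Then $N\le\tilde N$, with equality unless an exceptional leaf is met. We use the transfer operator
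$$\mathcal L\rho(x')=\sum_{x\notin H,\ F(x)=x'}\frac{\rho(x)}{|F'(x)|}.$$
For an initial density $\rho$, the survival probability is $S_\rho(n)=\mathbb P(\tilde N>n)=\int\mathcal L^n\rho$.

*Step 1: regularity.* By Lemmas 2, 3 and 5, $|F''|/F'^2\le\varepsilon^{-C}$ at points without a late spike. At the other points this ratio is at most $Q^{o(1)}$, and they have total length at most $Q^{-1+o(1)}$.

On a branch $J'$, the two boundary values of $\rho\ge0$ sum to at most $\operatorname{var}_{J'}\rho+2|J'|^{-1}\int_{J'}\rho$. Hence
$$\operatorname{var}\mathcal L\rho\le\tfrac23\operatorname{var}\rho+\varepsilon^{-C}\!\int\rho+Q^{-1+o(1)}\sup\rho\le\tfrac34\operatorname{var}\rho+M\!\int\rho,\qquad M=\varepsilon^{-C}.$$
Let $\mathcal C=\{\rho\ge0:\operatorname{var}\rho\le8M\int\rho\}$. Densities in $\mathcal C$ lose at most a fraction $Q^{-3/4}$ of their mass per step, and $\operatorname{var}\mathcal L\rho\le7M\int\rho$. So $\mathcal C$ is invariant. After enlarging $M$, it contains the density of $\Pi(x,v)$ in Theorem 2, because the passage from $\mu(\hat s-L)$ to $x$ has derivative $\asymp1$ and polynomially bounded second derivative (Appendix A).

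*Step 2: loss of memory.* We claim that there are $n_0=O(\log1/\varepsilon)$ and a cell $k_0$ such that every probability density $\rho\in\mathcal C$ satisfies
$$\mathcal L^{n_0}\rho\ge\beta\rho^\circ,\qquad\beta=\exp(-\varepsilon^{-1/2}),\tag{7}$$
where $\rho^\circ$ is the uniform density on cell $k_0$.

The variation bound gives an interval of length $c/M$ on which $\rho\ge1/2$. An interval at least this long that contains no whole cell has at least $40\%$ of its length in a single core. The image of that part is longer than the interval by a factor $1.2$. So after $O(\log1/\varepsilon)$ steps we cover a whole cell.

Measure position in units of cells, with $x_k$ at $k$, and let $\vartheta_k$ be the position of $F(x_{k+1})$. The image of the $k$th core contains $[\vartheta_k,\vartheta_k+3]$. It therefore contains every cell $j$ with $|j-\vartheta_k-1|\le1$.

By Lemma 4(c), $k\mapsto\vartheta_k+1$ interpolates to an increasing contraction $T$ with rate $A+o(1)$. Let $k_0$ be the integer part of its fixed point. From $k>k_0$ we move to $\lfloor T(k)\rfloor$, and from $k\le k_0$ to $\min(\lceil T(k)\rceil,k_0)$. This reaches $k_0$ in $O(\log1/\varepsilon)$ steps and then stays there.

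All these steps use only cores, so each costs at most a factor $\exp(C\varepsilon^{-2/5})$ in density. This proves (7). Lemma 1 shows that $x_{k_0}\to\mu_*(0)$ as $\varepsilon\to0$.

*Step 3: exponential distribution.* Let $\Delta$ be the supremum of $|S_\rho(n)-S_{\tilde\rho}(n)|$ over all $n$ and all probability densities $\rho,\tilde\rho\in\mathcal C$. The remainder $\mathcal L^{n_0}\rho-\beta\rho^\circ$ lies in $\mathcal C$, and its mass is between $1-\beta-n_0Q^{-3/4}$ and $1-\beta$. Thus $\Delta\le(1-\beta)\Delta+n_0Q^{-3/4}$, which gives $\Delta\le Q^{-1/2}$.

By (7), each block of $n_0+1$ steps removes at least a fraction $\beta|H_{k_0}|$ of the mass. So $\tilde N$ is almost surely finite.

Let $n_1$ be the first $n$ with $S_{\rho^\circ}(n)\le1-Q^{-1/4}$. For every probability density $\rho\in\mathcal C$,
$$S_\rho(n_1)=1-Q^{-1/4}+O(Q^{-1/2}).$$
Since $\mathcal C$ is invariant, $S_\rho(jn_1)$ is a product of $j$ such factors. Hence $Q^{-1/4}\tilde N/n_1$ converges to a standard exponential variable, and it is uniformly integrable.

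*Step 4: the barrier.* Step 3 and Lemma 6(b) give $\mathbb E\tilde N\le(n_0+1)/(\beta|H_{k_0}|)\le Q^{1+2\gamma}$ for every $\gamma>0$ and small $\varepsilon$.

For the converse, take $\delta'$ from Lemma 6. By Lemma 1 there is a fixed $j$ such that $j$ steps without a late spike bring any point within $\delta'/2$ of $\mu_*(0)$. A point farther away has $O(\varepsilon^{-j})$ preimages under $F^j$. Each of their orbits includes a late spike, where $|F'|\ge Q^{1/2}$. So after $j$ or more steps, the normalized density at such points is at most $Q^{-1/3}$.

By Lemma 6, the conditional probability of entering $H$ is then at most $Q^{-1+2\gamma}$ per step. The first $j$ steps remove a vanishing mass. This proves $\varepsilon\log\mathbb E\tilde N\to\Lambda$.

The same density bounds show that, after step $j$, exceptional leaves are met with conditional probability at most $Q^{-1-c_\delta}$ per step. The probability of meeting one at all is at most $jQ^{-1/2}+Q^{-1-c_\delta}\,\mathbb E\tilde N$, which tends to zero.

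So, with probability tending to one, $N=\tilde N$ and, in case II, the trajectory is stalled. Since $N\le\tilde N$, uniform integrability gives $\mathbb EN/\mathbb E\tilde N\to1$. The bound on $\mu-\mu_*$ comes from Lemma 1. This proves Theorem 2. ∎

## V. EXAMPLES

### A. The active rotator: proof of Corollary 3

Take $\alpha=\pi/2$. Here $G=\eta\sqrt{a(a+2)}$, and $G'$ decreases from $\infty$ to $\eta<\lambda$. Any smooth periodic profile $a_*$ can be realized: let $\mu_*$ be the periodic solution of $\mu'=-\mu-\eta a_*+G(a_*)$, and put $I=a_*-\mu_*\in C^1$.

Fix the silent phase, with $a_*>-1$, and fix the two crossings, with $a_*'(t_0)>0$ and $a_*'(t_1)<-2\eta$. Insert into the burst a long plateau on which $G'>\lambda$. Follow it by a plateau on which $G'<\lambda$, of such length that $A=1/2$.

As the first plateau grows, $\ell\to\infty$ while $L-t_1$ stays fixed. So $B\to-\infty$. By the uniform integrability used in Lemma 1, the cycle persists under $C^1$-small changes of $I$, and $A$ and $B$ vary continuously. In particular, $I$ can be taken smooth. ∎

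### B. Permanent switching: proof of Corollary 4

Take $\alpha=\pi/3$ and
$$U=\sin^2\varphi+u\sin^2(\varphi/2).$$
For small $u$, the minimum of $U$ on the active arc is $U(\pi)=u$. Choose $q$ as in (H1), with $0\le q\le1$ and $q(\varphi)+q(\varphi+\pi)=1$. Then $q=1$ on $[2\pi/3,4\pi/3]$. As $u,\eta\to0$, the function $G$ stays locally bounded and, by symmetry, tends to $1/2$ in $C^1_{\rm loc}(0,\infty)$.

Let $I$ take the values $0.1$, $-0.4$, $-0.1$ in turn, on plateaus of lengths $\log\frac{10}9$, $\log\frac54$, $\log10$. Join them by linear ramps of slope $\pm S$ with slightly rounded corners. We take $S$ large, and then $u$ and $\eta$ small.

*The bursting cycle.* For $\mu\in[0,0.02]$ at the start of the first plateau, the reduced period map is close to $\mu\mapsto0.08(0.9\mu+0.05)$. So there is a cycle that spikes on the first plateau only, and leaves it with $\mu\approx0.054$.

On the linear part of a ramp, $(\log|a'|)'=G'-\eta-\mu'/a'$. Hence $\int G'dt=O(1/S)$ there, uniformly in $u$. It follows that $A\approx0.072$ and $\ell\ge c$, so (H2) holds.

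As $u\to0$ we have $\nu(0)\to\infty$, and thus $B<-3$. For the time $s$ with $a_*(s)=-u$, we have $\Lambda\to0$ while $K\ge c$. Theorem 2 therefore applies in case II.

*After the stall.* A stalled phase has $U(\varphi)<u+O(\delta)$, so it lies within $0.1$ of $\pi$. It decreases until the ramp ends. On the second plateau it remains in $[2\pi/3,\pi+0.1]$, because $f$ points inwards at both ends while $-0.4\le a\le-0.1$. There $q=1$, so $\mu$ rises to about $1-0.8\cdot0.946\approx0.243$.

On the third plateau we now have $a>0.1$, so the rotator spikes. By averaging, $\mu$ rises to about $0.474$.

In the strip $0.45\le\mu\le0.55$ we always have $a\ge0.05$, and (3) is $C^1$-close to $\mu'=\frac12-\mu$. The strip thus contains an exponentially stable reduced cycle that attracts all of it. By averaging, the trajectory never leaves the strip and stays near that cycle. ∎

## VI. DISCUSSION AND OUTLOOK

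For system (2), stability in the combined reduction does not decide the long-time behaviour. The reduction describes each single period, with the exception of rare canards, but it cannot see the multiplier $B$. When $B<-3$, the rounding of the spike number produces an expanding return map, and canards occur at the rate $e^{-(\Lambda+o(1))/\varepsilon}$. The timescale ratio plays the part of the temperature, and the repulsion accumulated along the threshold plays the part of the barrier. Exponentially distributed residence times are therefore not, by themselves, evidence of noise.

Several questions remain open. We have not treated $-3\le B\le-1$, nor determined the prefactor of $\mathbb EN$. We have no reason to think that the condition $K>10\Lambda$ is sharp.

The main restriction is that $g=\eta U$ near the saddle-node, as in (1). It gives both sides of a canard the same sign in Lemma 2(b). For a generic $g$ we expect folds in the return map, and hence windows of $\varepsilon$ with stable periodic bursting. A Kramers law would then require an exclusion of parameters.

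## APPENDIX A: THE VARIATIONAL EQUATION ACROSS THE BIFURCATION

A tangent vector $(\xi,\varepsilon z)$ obeys $\xi'=U'\xi/\varepsilon+z$ and $z'=-z+g'\xi/\varepsilon$. For the $x$-derivative, $z=\partial_x\mu$. Put
$$b=I'-\mu-\eta a,\qquad h=\eta+q/f,\qquad r=\lambda h-qb/f^2,$$
where terms containing $q$ are zero wherever $q=0$. Then $a'=b+hf$. With $y=z-h\xi$, $\Theta=R\xi$ and $W=Rf$, equation (5) gives
$$\xi'=(U'/\varepsilon+h)\xi+y,\qquad y'=-(1+h)y-r\xi,\tag{8}$$
$$\Theta'=h\Theta+Ry,\qquad y'=-(1+h)y-r\Theta/R,\qquad W'=a'R.\tag{9}$$
Outside the active arc, $h=\eta$ and $r=\lambda\eta$. Up to time $t^*$, both $h$ and $r$ are bounded, because $f\ge u$ during spikes.

### 1. The rest arc

Here $U'\le0$, so the propagator of (8) is bounded. Away from the zeros of $a$, the phase approaches $\varphi_-$ within a time $O(\varepsilon)$, and $U'\le-c$ there. Hence, on a time interval $[t_{\rm in},t]$ spent in this arc,
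$$\int_{t_{\rm in}}^t\frac{R(t')}{R(t)}\,dt'=o(1).\tag{10}$$
So $\xi$ is the sum of its freely decaying initial value and a term $o(1)\sup|y|$.

In particular, $\partial\mu(0)/\partial\mu(\hat s-L)=e^{-\lambda(L-\hat s)}+o(1)$, which shows that $(x,v)$ are coordinates. For the $x$-derivative, $\xi=o(1)$ on $[0,t_*]$ and $y(t_*)=e^{-\lambda t_0}+o(1)$.

### 2. The burst

Fix a small $\gamma>0$, with $\delta\ll\gamma$. On $[t_0+\gamma,t_1-\gamma]$, continuous functions of $(t,\mu,\varphi)$ converge weakly to their fast averages. We need
$$\langle1/f\rangle=\omega'/\omega,\qquad\langle q/f\rangle=-\nu'\omega,\qquad\langle hf\rangle=\nu\omega .$$
From $(\log W)'=a'/f$ we get $W=\omega(a_*)E+o(1)$, where $(\log E)'=\langle h\rangle-\nu\omega'$. This expression is integrable, so $E$ is continuous and positive on $[t_0,t_1]$.

Substitution shows that the averaged form of (9) has the general solution
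$$\Theta=E\theta,\quad y=\mathcal Z-\nu\theta,\qquad\text{where }\ \mathcal Z'=(G'-\lambda)\mathcal Z,\quad\theta'=\omega'\mathcal Z .\tag{11}$$

It remains to show that the two end zones contribute little. We claim
$$\int_0^{t_0+\gamma}\!R+\int_{t_1-\gamma}^{t^*}\!R+\int_{t_*}^{t_0+\gamma}\frac1R+\int_{t_1-\gamma}^{t^*}\frac1R\ \le\ C\sqrt\gamma .\tag{12}$$
At $t_0+\gamma$ and $t_1-\gamma$ we have $W\asymp\sqrt\gamma$ and $a\asymp\gamma$. The integrals of $R$ are bounded by using $W'=a'R$ and $|a'|\ge c$. The boundary term at time $0$ is exponentially small compared with $\int R$, and $W(t^*)\ge0$.

Since $f\ge a$, the identity $(\log W)'=a'/f$ makes $W/a$ monotone where $a>0$ in each zone. It increases towards the zero of $a$, so
$$W\ge ca/\sqrt\gamma .$$

In the first zone, let $a_1<a_2<\dots$ be the values of $a$ at the successive passages through $\alpha$. In the second zone, use the passages through $-\alpha$, counted backwards from $t^*$. Put $a_0=0$.

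Between the values $a_{j-1}$ and $a_j$, the phase crosses $[0,\alpha]$ or $[-\alpha,0]$ with $0\le a\le a_j$. This takes a time at least $c\varepsilon/\sqrt{a_j}$. Hence $a_j^{3/2}-a_{j-1}^{3/2}\ge c\varepsilon$, so that
$$a_j\ge c(j\varepsilon)^{2/3},\qquad j\le C\gamma^{3/2}/\varepsilon .$$
Because $dt/R=\varepsilon\,d\varphi/W$, the revolutions contribute at most $C\sqrt\gamma\sum_j\varepsilon/a_j\le C\gamma$ to $\int dt/R$.

There remains, in each zone, the piece between $t_*$ or $t^*$ and the passage with index $1$. It lasts $O(\varepsilon^{2/3})$. On it $R$ is monotone and smallest at that passage, so $1/R\le C\sqrt\gamma\,\varepsilon^{-2/3}$. This proves (12).

These estimates also give $R\ge c\varepsilon^{2/3}$ on $[t_*,t^*]$. From $\int R\le C$ and $|R'|\le CR/\varepsilon$ we get $R\le C/\varepsilon$ there.

Letting $\gamma\to0$, we conclude that the propagator of $(\Theta,y)$ on $[t_*,t^*]$ is bounded and equals that of (11) up to $o(1)$. We also obtain $W(t^*)=o(1)$. For the $x$-derivative, (12) gives $\Theta(t_*)=o(1)$, and therefore
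$$\Theta(t^*)=E(t_1)\ell+o(1),\qquad y(t^*)=e^{\lambda(L-t_1)}B+o(1).\tag{13}$$

### 3. After the burst: proof of Lemma 2

On $[t^*,\sigma]$ we have $U'\ge0$, so $R$ decreases. After $t_1+\gamma$, a phase at distance more than $\gamma$ from $\varphi_+(a)$ leaves the threshold arc within a time $O_\gamma(\varepsilon)$. The phase thus follows $\varphi_+$, apart from short intervals at both ends. Together with the polynomial bounds on $R(t^*)$, this gives the asymptotics of $R$ in (a). It also gives the first of the estimates
$$\int_{t^*}^t\frac{R(t)}{R(t')}\,dt'=o(1)\quad(t\le\sigma),\qquad\int_{t^*}^\sigma R\,dt=o(1).\tag{14}$$

For the second estimate, let $t^\dagger$ be the time at which $f$ vanishes, or $t^\dagger=\sigma$ if it does not vanish before $\sigma$. Then $\int_{t^*}^{t^\dagger}R\le CW(t^*)=o(1)$. If $t^\dagger<\sigma$, equation (5) gives $f\le C(t^\dagger-t)$ before $t^\dagger$, and $f\le-c(t-t^\dagger)$ afterwards. The phase cannot lose more than it has gained, so
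$$\sigma-t^\dagger\le C(t^\dagger-t^*).\tag{15}$$
Since $R$ decreases, (14) follows.

*No late spike.* During the last spike $b<0<f$, so $r\ge\lambda\eta$ on all of $[t^*,L]$. This spike lasts at most $C_\delta\varepsilon$. On it, $h$, $r$ and $(Rw)^{\pm1}$ are at most $C_\delta$, so its contributions to the error terms below vanish as $\varepsilon\to0$. Write $\xi=\xi_0+\xi_1$, with
$$\xi_0(t)=\frac{\Theta(t^*)}{R(t)}e^{\int_{t^*}^th},\qquad\xi_1(t)=\int_{t^*}^te^{\int_{t'}^th}\frac{R(t')}{R(t)}\,y(t')\,dt',$$
and put
$$\Gamma(t)=\int_{t^*}^te^{-\int_{t'}^t(1+h)}\,r\,\xi_0\,dt'\ \asymp\ \int_{t^*}^tr\,\xi_0\,dt' .$$
As long as $|y|\le C(1+\Gamma)$, the estimates (14) and (10) give
$$|\xi_1|\le o(1)\,\xi_0\quad(t\le\sigma^+),\qquad|\xi_1|\le o(1)(\xi_0+1+\Gamma)\quad(t\ge\sigma^+).\tag{16}$$
Inserting this into (8), we find
$$y(t)=e^{-\int_{t^*}^t(1+h)}y(t^*)-\Gamma(t)+o(1)(1+\Gamma(t)).\tag{17}$$
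So the assumed bound on $y$ persists. Up to time $\sigma$ the argument is valid for every trajectory, which proves (a).

We have $\xi(L)=o(1)(1+\Gamma(L))$, so (13) and (17) give the formula for $X_x=z(L)$, with $\Gamma=\Gamma(L)$. The bounds on $\Gamma$ hold because $\xi_0\le C_\delta w$, and $\xi_0\asymp w$ within a time $\varepsilon$ of $\sigma$. Finally, $W$ decreases during the last spike and $f\asymp1$ at its ends. Hence $R(\sigma^+)\le CR(\sigma)$ and $\xi(\sigma^+)\ge cw$.

*Late spikes.* While $f>0$, put $\tau=\xi/f$ and $p=y-b\tau=z-a'\tau$. Direct computation gives
$$\tau'=\frac pf,\qquad p'=-\Big(1+\frac{a'}f\Big)p-(I'+I'')\tau,\qquad y'=-\lambda y-\lambda hf\tau-q\tau' .$$
The ratio $\psi=p/\tau$ therefore obeys
$$\psi'=-\psi-(I'+I'')+\psi\,(|a'|-\psi)/f .$$
At time $t''$, the estimates (14) and (17) give $y/\tau=o(1)$, so $\psi=|b|+o(1)\asymp1$. The last term pushes $\psi$ towards $|a'|\asymp1$. The other terms are bounded and act for a time $O(\delta)$. Hence $\psi\asymp1$ throughout, which is (c).

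For a returning trajectory with a late spike, $f>0$ on $[\sigma,\sigma^+]$. Then (c) gives $\xi(\sigma^+)\ge cw$, and $e^{\lambda t}y$ decreases on this interval. By (17), $y(\sigma)\le-c\varepsilon w$. The rest arc is thus entered with $\xi>0$ and $y\le-c\varepsilon w$. Repeating the argument for (17) from time $\sigma^+$ gives $X_x\le-c\varepsilon w$. ∎

### 4. Higher derivatives: proof of Lemma 3

The propagator of $(\xi,z)$ from $t'$ to $t$ is at most $\varepsilon^{-C}m(t)/m(t')$. We check this on each part of the period.

- On the rest and threshold arcs, it is Gronwall's inequality for (8).
- On $[t_*,t^*]$, it follows from the boundedness of the propagator of $(\Theta,y)$ and the polynomial bounds on $R$.
- During the last spike, it is Gronwall's inequality with coefficients $O(1/\varepsilon)$.

Since $m$ is nondecreasing, variation of constants and induction bound the derivatives of order $j$ by $\varepsilon^{-C}m^j$. The bounds on $m$ follow from Lemma 2(a) and the duration of the last spike.

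The flow from $\hat s-L$ to $0$ has polynomially bounded derivatives, by the same argument. At fixed $x$, Liouville's formula gives
$$\partial_v\varphi(0)=\Big(\frac{\partial\mu(0)}{\partial\mu(\hat s-L)}\Big)^{-1}\exp\int_{\hat s-L}^0(U'/\varepsilon-1)\,dt\ \le\ Q^{-10-c}.$$
Its derivatives are larger by polynomial factors only. The chain rule completes the proof. ∎

## APPENDIX B: COUNTING SPIKES

Here we prove Lemma 4. For any tangent vector,
$$d\Psi=\xi(t_3)-f(t_3)\,z(\hat t_1)/a'(\hat t_1).\tag{18}$$

*Parts (a) and (b).* A trajectory in a layer has $\sigma\ge t_3$. By (15), it has $f>0$ for a time $c\varepsilon^{3/5}$ after $\hat t_1$. During that time $U'\ge c\sqrt U\ge c\sqrt{t-\hat t_1}$, so
$$R(\hat t_1)/R(t_3)\ge\exp(c\varepsilon^{-1/10}).$$
For the $x$-derivative, (16) and (17) give $|z(\hat t_1)|\le C(1+1/R(\hat t_1))$. Since $R(\hat t_1)\le C/\varepsilon$, Lemma 2(a) and (18) yield $\Psi'\ge\exp(c\varepsilon^{-1/10})$ on the layers. This proves (a).

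The points $x_k$ extend over all of $J$, because $\varepsilon\Psi/2\pi\to\int_0^L\omega(I+\bar\mu)\,dt$ and this limit has $x$-derivative $\ell+o(1)$. On a core we have $\sigma\le t_3$, so $\sigma-t^*\le2\varepsilon^{3/5}$. Lemma 3 then gives (b).

*Part (c).* First consider a trajectory with $\Psi\in2\pi\mathbb Z$ and a tangent vector with $d\Psi=0$. Here $f(t_3)=O(\varepsilon^{3/5})$. Solve (8) backwards on $[t^*,t_3]$, where $U'\ge0$, and use (18). This gives $\sup|\xi|\le C\varepsilon^{3/5}\sup|y|$, so $y$ is nearly constant on that interval. By (9), (14) and (10),
$$\Theta(t^*)=o(1)\,y(t^*),\qquad z(L)=(e^{-\lambda(L-t_1)}+o(1))\,y(t^*).\tag{19}$$

Now consider the section $\varphi\in2\pi\mathbb Z$ near $(t,\mu)=(t_{\rm m},\mu_*(t_{\rm m}))$. Use on it the affine coordinates
$$\mathcal Z=\frac{\mu-\mu_*'(t_{\rm m})(t-t_{\rm m})}\varepsilon,\qquad\theta=-\frac{\omega(a_*(t_{\rm m}))(t-t_{\rm m})}\varepsilon .$$
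A displacement $(dt,d\mu)$ on the section corresponds to $\xi=-f\,dt/\varepsilon$ and $\varepsilon z=d\mu+\mu\,dt$. So, up to $o(1)$, the differentials of these coordinates are the values of $(\mathcal Z,\theta)$ in (11) at time $t_{\rm m}$.

Let $Z_{\rm m}=Z(t_{\rm m})$ and $\theta_{\rm m}=\int_{t_0}^{t_{\rm m}}\omega'Z$. We use three facts.

- One revolution moves a point of the section by $(0,-1)+o(1)$.
- The point $p_j(x)$ at which the trajectory crosses $\varphi=2\pi j$ satisfies $\varepsilon p_j'=(Z_{\rm m},\theta_{\rm m})+o(1)$.
- By (11) and (19), the level sets $\Psi\in2\pi\mathbb Z$ are regular curves, along which
$$d\theta=-\Big(\frac{\ell-\theta_{\rm m}}{Z_{\rm m}}+o(1)\Big)d\mathcal Z,\qquad dX=\varepsilon\Big(\frac A{Z_{\rm m}}+o(1)\Big)d\mathcal Z .$$

The level curve through $p_j(x_k)$ therefore meets the curve $p_{j+1}(\cdot)$ at a parameter $x_k+\Delta$ with $-1+\ell\Delta/\varepsilon=o(1)$. The trajectory with this parameter has made one more revolution before the section, and the same number after it. So $x_k+\Delta=x_{k+1}$. Between the two points $\mathcal Z$ changes by $Z_{\rm m}/\ell+o(1)$, and hence $X$ changes by $(A+o(1))\varepsilon/\ell$.

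*Part (d).* By Lemma 2(b), it suffices to show that $\int\Gamma\,dx=o(\varepsilon)$ over the core. In case I, $r$ is bounded, and (16) gives
$$\Gamma\le C\int_{t^*}^L\xi\,dt+o(1).$$
Put $\hat\varphi=\max(\varphi,2\pi k)$. On the $k$th core, $\varphi>2\pi k$ after $t^*$. Before $t^*$ this inequality holds for at most one revolution, during which $\xi>0$ by (12) and (13). Hence
$$\Gamma\le C\varepsilon\int_0^L\partial_x\hat\varphi\,dt+o(1).$$

Integrating in $x$ leaves $C\varepsilon$ times the time integral of the difference between the functions $\hat\varphi$ at the two ends of the core. This difference is at most $4\pi$. It vanishes before $t_1-o(1)$. It is $o(1)$ after any fixed time beyond $t_1$, when both trajectories are near $2\pi(k+1)+\varphi_-$. Its integral is therefore $o(1)$. ∎

## REFERENCES

1. N. Fenichel, J. Differential Equations **31**, 53 (1979).
2. L. S. Pontryagin and L. V. Rodygin, Sov. Math. Dokl. **1**, 237 (1960).
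3. J. A. Sanders, F. Verhulst, and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. (Springer, 2007).
4. I. Franović, S. Yanchuk, S. Eydam, I. Bačić, and M. Wolfrum, "Dynamics of a stochastic excitable system with slowly adapting feedback," arXiv:2001.07650.
5. G. B. Ermentrout and N. Kopell, SIAM J. Appl. Math. **46**, 233 (1986).
6. S. M. Baer, J. Rinzel, and H. Carrillo, J. Math. Biol. **33**, 309 (1995).
7. M. Thiele, R. Berner, P. A. Tass, E. Schöll, and S. Yanchuk, "Asymmetric adaptivity induces recurrent synchronization in complex networks," arXiv:2112.08697.
8. Z. Artstein and A. Vigodner, Proc. Roy. Soc. Edinburgh A **126**, 541 (1996).
9. J. Guckenheimer and Yu. Ilyashenko, Moscow Math. J. **1**, 27 (2001).
10. M. Desroches, M. Krupa, and S. Rodrigues, Physica D **331**, 58 (2016).
11. K. U. Kristiansen, "A stiction oscillator under slowly varying forcing: Uncovering small scale phenomena using blowup," arXiv:2102.10658.
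12. J. Scully, C. Hinsley, D. Bloom, H. G. E. Meijer, and A. L. Shilnikov, "Widespread neuronal chaos induced by slow oscillating currents," arXiv:2411.06304.
13. S. Yanchuk, S. Wieczorek, H. Jardón-Kojakhmetov, and H. Alkhayuon, "Singular basins in multiscale systems," preprint (2026).
14. Yu. Kifer, Mem. Amer. Math. Soc. **201**, no. 944 (2009).
15. J. De Simoi and C. Liverani, Invent. Math. **206**, 147 (2016).
16. C. Grebogi, E. Ott, and J. A. Yorke, Ergodic Theory Dynam. Systems **5**, 341 (1985).
17. C. Robinson, in Lecture Notes in Math. **898** (Springer, 1981), p. 302.
18. A. Lasota and J. A. Yorke, Trans. Amer. Math. Soc. **186**, 481 (1973).
19. G. Keller and C. Liverani, J. Stat. Phys. **135**, 519 (2009).
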